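# Recursive Least Squares from Polylogarithmically Many Remembered Views in Single-Axis Parallel-Beam Tomography with a Soft Support Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming tomography one wants, after each new projection, the regularized least squares reconstruction from all data received so far. Recursive least squares provides it, but every step involves all earlier views. The `slimLS` method of Chung, Chung, Slagel and Tenorio uses only the most recent ones. We ask how many views an iteration of this form needs in order to reproduce recursive least squares, if the remembered views may be selected and weighted. The setting is the continuous parallel-beam X-ray transform with detector bandwidth $N$ and penalty $\alpha^{-1}\int c|x|^2$. The weight $c$ is radial, analytic and of exponential growth, and it may be arbitrarily close to one on the field of view.

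For 2D scans and single-axis 3D scans, $O(\log N\,\log^2(NM(1+\alpha)/\varepsilon))$ remembered views reproduce all $M$ iterates to accuracy $\varepsilon$, for any angles, any order and any data. For general directions in 3D, $N$ times a polylogarithmic factor suffices. We also prove three lower bounds within this class of iterations, for fixed $\alpha$ and small $\varepsilon$. With separated angles in 2D, the original sliding window needs polynomially many views under any damping. With such angles, the unfiltered transform and a hard support constraint in place of $c$, a certain inverse polynomial accuracy requires every view. With random directions in 3D, order $N$ views are necessary.

## 1. Introduction

Tomographic instruments can produce projections faster than a least squares (LS) reconstruction can be recomputed. Reconstructions are nevertheless wanted while the scan is running, for instance to decide where to measure next. Row-action methods meet this need by treating one projection at a time, but their iterates are in general not the LS reconstructions.

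We consider the linear inverse problem
$$b_k=A_kx_{\rm true}+\text{noise},\qquad k=1,\dots,M,$$
for an image on $\mathbb R^d$, $d\in\{2,3\}$. The *view* $A_k$ integrates along lines with unit direction $\theta_k$ and discards detector frequencies above $N\in[4,\infty]$. Put $\hat x(\xi)=(2\pi)^{-(d-1)/2}\int x(y)e^{-iy\cdot\xi}dy$. By the Fourier slice theorem [13] we may write
$$A_kx=\hat x\ \text{ restricted to }\ \{\xi\perp\theta_k:\ |\xi|\le N\}.\tag{1}$$
The $L^2$ norm on this slice is the ordinary unweighted norm on the detector. For $N=\infty$ we have the exact X-ray transform.

Let $C$ be multiplication by a weight $c\ge1$, and let $\|x\|_C^2=\int c|x|^2$. For $\alpha>0$, the desired reconstruction after $k$ views is
$$x_k^\star=\arg\min_x\ \sum_{j\le k}\|A_jx-b_j\|^2+\alpha^{-1}\|x\|_C^2 .\tag{2}$$
It is generated from $x_0^\star=0$ by recursive LS,
$$x_k^\star=x_{k-1}^\star-Q_k^{-1}A_k^*(A_kx^\star_{k-1}-b_k),\qquad Q_k=\alpha^{-1}C+\sum_{j\le k}A_j^*A_j .\tag{3}$$
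The operator $Q_k$ contains the whole history. Chung, Chung, Slagel and Tenorio [2] therefore proposed the sampled limited memory method `slimLS`, which keeps only the last $r+1$ terms of the sum. They reported good results after one pass through large 2D and 3D data sets. Their theory treats $r=0$, and leaves open how much memory recovers what the truncation loses.

To study this question we allow the memory to be chosen. The *weighted* `slimLS` iterates are given by $x_0=0$ and
$$x_k=x_{k-1}-P_k^{-1}A_k^*(A_kx_{k-1}-b_k),\qquad P_k=\alpha_k^{-1}C+\sum_{j\le k}w_{kj}A_j^*A_j .\tag{4}$$
The damping parameters $\alpha_k>0$ and weights $w_{kj}\ge0$ may depend on the directions, but not on the data. The *memory* at step $k$ is the number of $j<k$ with $w_{kj}>0$. The method of [2] is the *sliding window*, in which $w_{kj}=1$ for $k-r\le j\le k$ and $w_{kj}=0$ otherwise. In every case the data $b_k$ are used once and then discarded.

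For $0<\varepsilon<1$ we call (4) *$\varepsilon$-accurate at step $k$* if, for all data,
$$\|x_k-x_k^\star\|_{Q_k}\le\varepsilon\|b_{1:k}\|,\qquad\text{where }\ \|b_{1:k}\|^2=\sum_{j\le k}\|b_j\|^2 .\tag{5}$$
Here $\|e\|_{Q_k}^2=\alpha^{-1}\|e\|_C^2+\sum_{j\le k}\|A_je\|^2$. The square of the left side of (5) is the amount by which $x_k$ misses the minimum in (2).

Our main result concerns a class of analytic, exponentially growing weights $c$. For a scan about a single axis with finite bandwidth, polylogarithmic memory gives (5) at every step. The reason is that the recursive LS update is concentrated, in frequency, near the current slice. Views at an angle of about $D$ from the current one therefore matter only at transverse frequencies up to about $1/D$. At those frequencies they are almost redundant, and a few weighted views can stand in for all of them. For general directions in 3D, any two slices share a line, and the worst-case memory rises to order $N$, up to logarithms.

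Section 2 reviews earlier work. Section 3 gives the memory rule and the upper and lower bounds. Section 4 contains an example and computational considerations, and Section 5 concludes.

## 2. Previous works on limited memory methods

With $r=0$ and $C=I$, `slimLS` is the damped block Kaczmarz method; see [1]. Under random sampling, its mean converges linearly to a point that generally differs from the LS solution, and its iterates converge up to a horizon [2]. Goldshlager, Hu and Lin [7] identified that point as a weighted LS solution and sharpened the bias and variance bounds. Accelerated variants for consistent systems are analyzed in [6]. The connection between limited memory iterations and Tikhonov regularization is developed in [18]. Recycling methods for streaming problems [8, 14] carry a compressed solution subspace from one group of data to the next.

A second line of work compresses the whole Hessian. With $n$ unknowns, Carathéodory's theorem reproduces it exactly from $O(n^2)$ weighted rows [12]. Online row sampling [3] and deterministic sketching [17] can use less memory, at a cost polynomial in $1/\varepsilon$. For unstructured rows, maintaining a high-accuracy LS solution takes nearly quadratic time per row under the online matrix-vector conjecture [9]. We approximate only the action of the Hessian on the next update, and we use the geometry of the X-ray transform to do so.

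The closest earlier idea is the Vecchia approximation [20], which conditions each observation on a few earlier ones. Schäfer, Katzfuss and Owhadi [16] proved that polylogarithmically many suffice for point observations of elliptic Green's function kernels, with well-distributed points taken in a coarse-to-fine order. In our problem each observation is an entire projection. The angles may also cluster, leave gaps and arrive in any order. We know of no earlier polylogarithmic bound on the number of remembered views in this setting.

Several of our tools are classical. Lemma 3.1 uses the analytic deformation argument of Combes and Thomas [4]. Memories that become coarser with distance appear in exponential histograms [5] and oblivious convolution quadrature [15]. Reducing a measure while preserving its local moments is known as recombination [10]. The lower bounds use functions invisible from prescribed directions [19] and the ridge polynomials of Logan and Shepp [11].

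## 3. Memory requirements of weighted `slimLS`

We first give the upper bounds and then show why their ingredients are needed. The proofs are in Appendix B.

We call $c\ge1$ a *soft penalty* if it is radial, extends to an entire function on $\mathbb C^d$, and satisfies, for some $a>0$,
$$\inf_{y\in\mathbb R^d} c(y)e^{-3a|y|}>0,\qquad |c(y+t\theta)-c(y)|\le\tfrac12c(y).\tag{6}$$
The second inequality is required for all real $y$, real unit vectors $\theta$ and complex $|t|\le a$. An example, with $a=\beta/4$ and normalized surface measure, is
$$c(y)=1+e^{-\beta}\int_{S^{d-1}}e^{\beta y\cdot\nu}\,d\nu .$$
As $\beta\to\infty$, this weight tends to $1$ inside the unit ball and to $\infty$ outside it. Thus (2) is close to standard Tikhonov regularization on the field of view, with a soft support constraint. Except in Theorem 3.4, $c$ is a fixed soft penalty. The letter $K$ denotes positive constants, which may change from line to line. These and all implied constants depend only on $c$, except in Theorems 3.3–3.5, where they may also depend on $\alpha$.

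A scan is *single-axis* if $d=2$, or if $d=3$ and all $\theta_k$ lie in one plane through the origin. Since $\pm\theta_k$ give the same view, the directions are then described by angles $\varphi_k\in[0,\pi)$. The angles are *$R$-separated* if any two are at least $1/R$ apart modulo $\pi$.

**Lemma 3.1.** *For any directions, any $\alpha>0$ and any $g$, the update $s=Q_k^{-1}A_k^*g$ satisfies*
$$\|s\|_C\le\sqrt\alpha\,\|g\|,\qquad |\hat s(\xi)|\le K\sqrt\alpha\;e^{-a|\xi\cdot\theta_k|}\,\|g\|\quad(\xi\in\mathbb R^d).$$

The decay rate does not depend on the number of views, their positions or the conditioning of $Q_k$. This suggests the following rule.

**Graded memory.** Fix an integer $q\ge1$ and a number $R\ge4$, and let $a_0=\min(a,1)/8$. For a single-axis scan, set $\alpha_k=\alpha$ and $w_{kk}=1$, and choose the other weights in two steps.

1. Let $Z_k=\{0,\varphi_k,\pi\}$. Call a half-open dyadic subinterval $I$ of $[0,\pi)$ *admissible* if
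$$|I|\le a_0\max\{1/R,\ \operatorname{dist}(I,Z_k)/q\}.\tag{7}$$
The maximal admissible intervals partition $[0,\pi)$. We call them *cells*.

2. In each cell $I$, give positive weight to at most $q+1$ earlier views, so that
$$\sum_{j<k,\ \varphi_j\in I}w_{kj}\,p(\varphi_j)=\sum_{j<k,\ \varphi_j\in I}p(\varphi_j)\tag{8}$$
for every polynomial $p$ of degree at most $q$.

Such weights exist by Carathéodory's theorem: a nonnegative combination of vectors in $\mathbb R^{q+1}$ is a nonnegative combination of at most $q+1$ of them.

For general directions in 3D, take $R=N<\infty$. At step $k$ use spherical coordinates $(\varphi,\psi)$ with pole $\theta_k$, so that $\varphi_k=0$. Divide the azimuth range into $O(N)$ intervals $\Psi$ of length at most $a_0/N$. The cells are now the products $I\times\Psi$. We impose (8) for polynomials of degree at most $q$ in each of $\varphi$ and $\psi$, which takes at most $(q+1)^2$ views per cell.

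**Theorem 3.2.** *Let $c$ be a soft penalty, $\alpha>0$, $0<\varepsilon<1$ and $R\ge4$. Put*
$$\Lambda=\log\big(RM(1+\alpha)/\varepsilon\big).$$
*There is a constant $K_1$, depending only on $c$, such that (4) with graded memory and $q=\lceil K_1\Lambda\rceil$ is $\varepsilon$-accurate at every step $k\le M$ in each of the following cases.*

1. *The scan is single-axis, and either $N\le R$, or $d=2$ and the angles are $R$-separated. The memory is then*
$$O(\Lambda^2\log R).$$
*If $\varphi_1\le\varphi_2\le\cdots\le\varphi_M$, the weights can be chosen so that a view, once forgotten, is never used again.*

2. *The directions in $\mathbb R^3$ are arbitrary and $R=N<\infty$. The memory is then $O(N\Lambda^3\log N)$.*

The theorem is deterministic, and the weights at step $k$ use no future directions. It therefore covers limited-angle scans, inconsistent data and directions chosen from earlier reconstructions. After one pass, (5) gives
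$$\|x_M-x_M^\star\|_{L^2}\le\varepsilon\sqrt\alpha\,\|b_{1:M}\|.$$
Up to this tolerance, the result is the Tikhonov solution for the full data set, whatever the order of the views. Weak regularization is inexpensive, since $\alpha$ enters only through its logarithm.

The first lower bound shows that tuning the damping parameters cannot make the sliding window competitive.

**Theorem 3.3.** *Fix $\alpha>0$ and a soft penalty in $d=2$. There are $\varepsilon_0,K>0$ with the following property. Let $N\ge R\ge4$, and let the angles be $R$-separated, in any order. If the sliding window of length $r$, with any damping parameters, is $\varepsilon$-accurate at a step $k\ge2$ with $\varepsilon\le\varepsilon_0$, then*
$$r+1\ \ge\ \frac{\min\{k,\ \sqrt k/\varepsilon\}}{K\log k}.$$

The second shows that the choice of $C$ matters. With a sharp support boundary, no choice of weights can save even one view at high accuracy.

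**Theorem 3.4.** *Let $d=2$ and $N=\infty$. In (2)–(5), restrict the images to $L^2$ of the unit disc and take $C=I$. For each $\alpha>0$ there is a $K$ with the following property. If the angles are $R$-separated, $R\ge4$, and (4) is $\varepsilon$-accurate at step $k$ with $\varepsilon<R^{-5}/K$, then $w_{kj}>0$ for every $j<k$.*

The third concerns uniformly random directions, which are those used in the 3D experiment of [2].

**Theorem 3.5.** *Fix $\alpha>0$ and a soft penalty in $d=3$. There are $\varepsilon_0,K>0$ with the following property. Let $4\le N<\infty$, and let $\theta_1,\dots,\theta_k$ be independent and uniform on the sphere. With probability at least $1-Kk/N$, every choice of weights and damping parameters that is $\varepsilon_0$-accurate at step $k$ has memory at least $(k-1)/2$ at that step.*

Taking $k$ to be a small multiple of $N$ shows that part 2 of Theorem 3.2 is optimal up to logarithms. In summary, fix $\alpha$ and a soft penalty, and let $M\ge N$ and $\varepsilon\le\varepsilon_0$. Then the worst-case memory of weighted `slimLS` is $N^{d-2}$, up to powers of $\log(NM/\varepsilon)$.

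## 4. Consequences for streaming reconstruction

### 4.1. An illustrative example

Consider $M$ equispaced views over a range of $120^\circ$, the geometry of the 2D experiment in [2], and process them in the order of acquisition. Take $N=\infty$, $\alpha=1$ and $\varepsilon=M^{-6}$. The angles are $M$-separated, so for large $M$ Theorems 3.2–3.4 give the following comparison.

| Penalty | Remembered views | Memory for $\varepsilon$-accuracy |
|---|---|---|
| $C=I$ on the disc | any selection, weights and damping | $M-1$ |
| soft | sliding window, any damping | at least $M/(K\log M)$ |
| soft | graded, never recalled | $O(\log^3M)$ |

Neither the soft penalty nor the selection of views gives the reduction by itself. These statements are asymptotic. We have not optimized the constants, and for a few hundred views the bound of Theorem 3.2 guarantees no saving. We report no numerical experiments.

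### 4.2. Computational considerations

A step of (4) is the damped LS problem solved in [2], with each remembered block multiplied by $\sqrt{w_{kj}}$. With memory $r$, one inner Krylov iteration applies $r+1$ projections and backprojections, compared with $k$ for (3). By (8) the weights sum to $k$. Hence $C^{-1}P_k$ and $C^{-1}Q_k$ obey the same condition number bound $1+K\alpha k$, and the saving lies in the cost of each inner iteration.

A remembered view consists of a direction and a weight. For an arbitrary order, one also keeps the list of past directions. For a monotone sweep, only the remembered pairs are kept. Removing a view from an overfull cell then requires a null vector of a $(q+1)\times(q+2)$ matrix. Each view is removed at most once, so these reductions cost $O(Mq^3)$ arithmetic operations in total.

## 5. Conclusions

For single-axis parallel-beam tomography with a soft penalty, and with finite bandwidth or separated 2D angles, the `slimLS` update can reproduce the entire recursive LS path from polylogarithmically many weighted views. The views should be spread geometrically in angle around the current one. A sliding window cannot achieve this, and neither can any selection under a hard support constraint on the disc. For general 3D directions, order $N$ views are necessary and, up to logarithms, sufficient.

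We have not determined the optimal power of the logarithm. Our analysis is for the continuous transform, and it does not cover ray-tracing discretizations or fan-beam and cone-beam geometries.

## Appendix A. Recursive LS and its perturbations

Let $X$ be the complex Hilbert space with norm $\|\cdot\|_C$. We regard $Q_k$ and $P_k$ as sesquilinear forms on $X$. For example,
$$Q_k(x,h)=\alpha^{-1}\int c\,x\bar h+\sum_{j\le k}\langle A_jx,A_jh\rangle .$$
For such a form $P$, the notation $s=P^{-1}A_k^*g$ means that $P(s,h)=\langle g,A_kh\rangle$ for all $h\in X$. Then
$$\langle A_ks,g\rangle=\|s\|_P^2=\sup_{x\ne0}\frac{|\langle A_kx,g\rangle|^2}{\|x\|_P^2}=\max_x\big(2\operatorname{Re}\langle A_kx,g\rangle-\|x\|_P^2\big).\tag{9}$$
The normal equations $Q_kx_k^\star=\sum_{j\le k}A_j^*b_j$ give (3), and also $\|x_k^\star\|_{Q_k}\le\|b_{1:k}\|$. Define
$$\delta_k=\sup_{\|g\|=1}\|(P_k^{-1}-Q_k^{-1})A_k^*g\|_{Q_k}.$$

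**Lemma A.1.** *Suppose that $\|A_jx\|\le K_0\|x\|_C$ for all $j$ and $x$.*

1. *If (4) is $\varepsilon$-accurate at step $k$, then $\delta_k\le\varepsilon$.*
2. *If $\delta_k\le\varepsilon/\big(M(1+2K_0\sqrt\alpha)\big)$ for all $k\le M$, then (4) is $\varepsilon$-accurate at all these steps.*

*Proof.* For the first part, take $b_j=0$ for $j<k$ and $b_k=g$.

For the second part, the error $e_k=x_k-x_k^\star$ satisfies
$$e_k=z-(P_k^{-1}-Q_k^{-1})A_k^*(A_kx_{k-1}-b_k),\qquad z=Q_k^{-1}Q_{k-1}e_{k-1}.$$
We have $\|z\|_{Q_k}^2=Q_{k-1}(e_{k-1},z)\le\|e_{k-1}\|_{Q_{k-1}}\|z\|_{Q_k}$. If (5) holds at step $k-1$, then $\|x_{k-1}\|_C\le2\sqrt\alpha\|b_{1:k}\|$. Therefore
$$\|e_k\|_{Q_k}\le\|e_{k-1}\|_{Q_{k-1}}+\delta_k(1+2K_0\sqrt\alpha)\|b_{1:k}\|.$$
By induction, $\|e_k\|_{Q_k}\le(k/M)\,\varepsilon\|b_{1:k}\|$. ∎

In the lower bounds we write $H=A_kQ_k^{-1}A_k^*$ and $H'=A_kP_k^{-1}A_k^*$. Both operators are positive semidefinite. Since $\|A_kx\|\le\|x\|_{Q_k}$, $\varepsilon$-accuracy at step $k$ implies
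$$\|H\|\le1,\qquad\|H-H'\|\le\varepsilon,\qquad\|H'\|\le2 .\tag{10}$$

## Appendix B. Proofs for Section 3

**Lemma B.1.** *Let $c$ be a soft penalty and $x\in X$.*

1. *We have $\int|x|e^{a|y|}dy\le K\|x\|_C$. The function $\hat x$ is analytic for $|\operatorname{Im}\xi|<3a/2$ and is bounded by $K\|x\|_C$ for $|\operatorname{Im}\xi|\le a$. On $\mathbb R^d$ it has Lipschitz constant at most $K\|x\|_C$.*
2. *We have $\|A_jx\|\le K\|x\|_C$, uniformly in $N$ and $\theta_j$.*
3. *For real $y$ and $z$, we have $c(y+z)\le e^{|z|/(2a)}c(y)$.*

*Proof.* Part 1 follows from the Cauchy–Schwarz inequality and $1/c\le Ke^{-3a|y|}$. For part 2, the integral of $1/c$ along any line is at most $K$. Apply the Cauchy–Schwarz inequality on each line and integrate over the detector. For part 3, Cauchy's estimate and (6) give $|\nabla c|\le c/(2a)$. ∎

By part 3, translations are bounded bijections of $X$. Moreover, the modulated Gaussians $G_\xi$ defined by $\hat G_\xi(\zeta)=e^{-|\zeta-\xi|^2}$ lie in $X$, with norm independent of $\xi$.

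**Proof of Lemma 3.1.** For complex $|t|<a$ define
$$Q^t(x,h)=\alpha^{-1}\int c(y+t\theta_k)\,x(y)\overline{h(y)}\,dy+\sum_{j\le k}\langle A_jx,A_jh\rangle .$$
By (6), these forms are uniformly bounded on $X$, depend analytically on $t$, and satisfy
$$\operatorname{Re}Q^t(x,x)\ge\frac1{2\alpha}\|x\|_C^2+\|A_kx\|^2 .$$
The Lax–Milgram theorem gives a unique $s_t\in X$ with $Q^t(s_t,h)=\langle g,A_kh\rangle$ for all $h$, and $s_t$ is analytic in $t$. Take $h=s_t$ and use $|\langle g,A_ks_t\rangle|\le\|A_ks_t\|^2+\|g\|^2/4$. This gives $\|s_t\|_C^2\le\alpha\|g\|^2/2$, which at $t=0$ proves the first claim.

For real $t$, let $\tau x=x(\cdot+t\theta_k)$. This translation multiplies $\hat x$ by $e^{it\xi\cdot\theta_k}$, a factor that has modulus one and equals one on $\theta_k^\perp$. Hence
$$Q^t(\tau x,\tau h)=Q_k(x,h),\qquad A_k\tau h=A_kh .$$
By uniqueness $s_t=\tau s$. That is, for each real $\xi$,
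$$\hat s_t(\xi)=e^{it\xi\cdot\theta_k}\hat s(\xi).$$
Both sides are analytic in $t$, so the identity holds throughout $|t|<a$. Its left side is bounded by $K\sqrt\alpha\|g\|$, by Lemma B.1. Letting $t\to\pm ia$ proves the second claim. ∎

**Proof of Theorem 3.2.** *Size of the memory.* An inadmissible dyadic interval satisfies $|I|>a_0/R$ and $\operatorname{dist}(I,Z_k)<q|I|/a_0$. Such intervals occur on $O(\log R)$ levels, with $O(q)$ on each level. Every maximal admissible interval is a child of one of them, so there are $O(q\log R)$ maximal admissible intervals. The memory is therefore $O(q^2\log R)$ in case 1 and $O(Nq^3\log N)$ in case 2.

*Monotone sweeps.* Let $I$ be a cell at step $k$ that contains one of $\varphi_1,\dots,\varphi_k$. We claim that $I$ is admissible at step $k+1$. This is clear if $|I|\le a_0/R$. Otherwise $I$ has positive distance from $\varphi_k$, so it lies to the left of $\varphi_k$. Then $\operatorname{dist}(I,Z_{k+1})\ge\operatorname{dist}(I,Z_k)$, which proves the claim.

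Each occupied cell is thus contained in a cell of step $k+1$. The views remembered at step $k$, together with view $k$ at weight one, therefore satisfy (8) for step $k+1$. We apply Carathéodory's theorem to these views only.

*Approximation on one cell.* Fix $k$, $g$ and $h\in X$, and let $s=Q_k^{-1}A_k^*g$. Let $\Omega(\psi)$ be rotation about the third coordinate axis. We parametrize a direction and its slice isometrically by
$$\theta=\Omega(\psi)(\sin\varphi,0,\cos\varphi),\qquad \xi=\Omega(\psi)(u\cos\varphi,\ v,\ -u\sin\varphi),\quad u^2+v^2\le N^2 .$$
In case 1 we set $\psi=0$, and for $d=2$ we omit the second coordinate and $v$. In case 2 the third axis is $\theta_k$. In all cases
$$|\xi\cdot\theta_k|=|u\sin(\varphi-\varphi_k)|\ge\tfrac12|u|\operatorname{dist}(\varphi,Z_k).\tag{11}$$
Define
$$F(\varphi,\psi)=\int\hat s(\xi)\,\overline{\hat h(\xi)}\,du\,dv ,$$
so that $F(\varphi_j,\psi_j)=\langle A_js,A_jh\rangle$. Put $B=R^2\sqrt\alpha\,\|g\|\,\|h\|_C$. We show that, at the views in any one cell, $F$ differs by at most $KBe^{-q/K}$ from a polynomial allowed in (8).

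If the angles are $R$-separated and $|I|\le a_0/R$, the cell contains at most one view, and a constant polynomial suffices. In every other case, split $F=F_{\rm near}+F_{\rm far}$ according to whether $|u|\le a_0/|I|$ or not. We now have $N\le R$ or $a_0/|I|<R$, with $N\le R$ whenever $d=3$. So the near region has measure at most $4R^2$.

The far region is empty unless $|I|>a_0/R$. In that event (7) gives $D:=\operatorname{dist}(I,Z_k)\ge q|I|/a_0\ge1/R$, and far points satisfy $|u|>q/D$. By (11) and Lemmas 3.1 and B.1,
$$|F_{\rm far}|\le KR\sqrt\alpha\,\|g\|\,\|h\|_C\int_{|u|>q/D}e^{-aD|u|/2}\,du\le KBe^{-aq/2}$$
on the cell. The factor $R$ accounts for the integration in $v$.

For the near part, let $\varphi$ and, in case 2, $\psi$ be complex. We take them within distances $|I|$ and $a_0/N$, respectively, of the center of the cell. Both radii are less than $1/2$. For $|\operatorname{Im}z|\le1/2$, a rotation through the complex angle $z$ has norm at most $2$. It differs in norm from the rotation through $\operatorname{Re}z$ by at most $2|\operatorname{Im}z|$. Since $\varphi$ acts only on the $u$ component, near points satisfy
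$$|\operatorname{Im}\xi|\le4|I||u|+2a_0\le6a_0\le a .$$
Continue $\overline{\hat h(\xi)}$ analytically as $\overline{\hat h(\bar\xi)}$. By Lemma B.1, $F_{\rm near}$ is analytic on this disc or polydisc and is bounded there by $KB$. The cell lies within half of each radius. By Cauchy's estimates, the Taylor polynomial of degree $q$ in each variable has error at most $KB2^{-q}$ on the cell. This proves the claimed approximation.

*Accuracy.* By (8), the polynomials cancel cell by cell in
$$(P_k-Q_k)(s,h)=\sum_{j<k}(w_{kj}-1)\langle A_js,A_jh\rangle .$$
Taking $p=1$ in (8) also gives $\sum_{j<k}w_{kj}=k-1$. Consequently
$$|(P_k-Q_k)(s,h)|\le KkR^2\sqrt\alpha\,e^{-q/K}\|g\|\,\|h\|_C .$$
Now choose $h=s-P_k^{-1}A_k^*g$. Then
$$\alpha^{-1}\|h\|_C^2\le P_k(h,h)=(P_k-Q_k)(s,h).$$
Since $\|h\|_{Q_k}^2\le(\alpha^{-1}+Kk)\|h\|_C^2$, we obtain
$$\delta_k\le KR^2(1+\alpha M)^{3/2}e^{-q/K}.$$
For $q=\lceil K_1\Lambda\rceil$ with $K_1$ large enough, part 2 of Lemma A.1 applies. ∎

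In the remaining proofs, constants may depend on $\alpha$.

**Proof of Theorem 3.3.** We show that high frequencies rule out strong damping, and that the total mass of the image then forces a long window. Separation implies $k\le\pi R$. By enlarging $K$ we may assume that $k$ exceeds any fixed constant.

*High frequencies.* Choose $\xi\perp\theta_k$ with $|\xi|=R/2$. Let $g$ be the $L^2$-normalized indicator of the interval of radius one about $\xi$ in $\theta_k^\perp$. We have $\|A_jG_\xi\|^2\le Ke^{-2(\xi\cdot\theta_j)^2}$. The $i$-th nearest angle on either side of $\varphi_k$, within distance $\pi/2$, has $|\xi\cdot\theta_j|\ge i/\pi$. Hence $\|G_\xi\|_{Q_k}\le K$, and (9) gives $\langle Hg,g\rangle\ge1/K$.

On the other hand, (9) and Lemma B.1 give $\langle H'g,g\rangle\le K\alpha_k$. If $\varepsilon_0$ is small enough, (10) therefore implies
$$\alpha_k\ge1/K.\tag{12}$$

*Total mass.* Let $W=(2/a)\log k$, and let $\gamma$ be the convolution of $\mathbf 1_{[-W,W]}$ with the standard Gaussian density. Let $g_j$ be its unitary Fourier transform,
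$$\sqrt{2/\pi}\;e^{-u^2/2}\,\frac{\sin(Wu)}{u},$$
placed on the $j$-th slice and cut off at $|u|\le N$. Then $\|g_j\|^2\le2W$, and
$$\Big|\langle A_jx,g_j\rangle-\int x\Big|\le\frac Kk\|x\|_C .\tag{13}$$
To see this, note that without the cutoff the pairing equals $\int x(y)\gamma(y\cdot n_j)\,dy$, where $n_j\perp\theta_j$ is a unit vector. We have $0\le\gamma\le1$, and $1-\gamma\le2e^{-W^2/8}\le K/k$ on $[-W/2,W/2]$. Lemma B.1 gives $\int_{|y|>W/2}|x|\le K\|x\|_C/k$. Finally, the cutoff changes $g_j$ in norm by at most $Ke^{-N^2/2}\le K/k$.

Apply (13) to the index $k$ and to the index $j\le k$ that minimizes $\|A_jx\|$. This yields
$$|\langle A_kx,g_k\rangle|\le\sqrt{2W}\min_{j\le k}\|A_jx\|+\frac Kk\|x\|_C\le\eta\|x\|_{Q_k},\qquad\eta=K\sqrt{W/k}.$$
By (9), $\|Q_k^{-1}A_k^*g_k\|_{Q_k}\le\eta$. By Lemma A.1, the vector $s'=P_k^{-1}A_k^*g_k$ satisfies $\|s'\|_{Q_k}\le\eta+\varepsilon\sqrt{2W}$. Thus
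$$\langle H'g_k,g_k\rangle=\langle A_ks',g_k\rangle\le K\log k\,\Big(\frac1k+\frac\varepsilon{\sqrt k}\Big).$$

For a lower bound, use in (9) the multiple of $G_0$ with integral one. By (13), the numerator is at least $1/4$ for large $k$. By (12) and Lemma B.1, the denominator is at most $K(r+1)$. Comparing the two bounds proves the theorem. ∎

**Proof of Theorem 3.4.** Here we regard the data as functions on the detector. Let $U_m$ be the Chebyshev polynomials of the second kind, and put $u_{j,m}(y)=\pi^{-1/2}U_m(y\cdot n_j)$, where $n_j=(\cos\varphi_j,-\sin\varphi_j)$. We use the classical relation [11], valid in $L^2$ of the unit disc,
$$\langle u_{i,m},u_{j,m'}\rangle=\begin{cases}U_m(\cos(\varphi_i-\varphi_j))/(m+1),&m=m',\\ 0,&m\ne m'.\end{cases}\tag{14}$$

The map $V_jz=\sum_mz_mu_{j,m}$ is an isometry from $\ell^2$ onto the functions that are constant along $\theta_j$. On these functions $A_j^*A_j$ is multiplication by the chord length, and on their orthogonal complement it vanishes. Thus $A_j^*A_j=V_jLV_j^*$, where $L$ is the matrix of multiplication by $2\sin\vartheta$ in the basis $\sqrt{2/\pi}\sin((m+1)\vartheta)$ of $L^2(0,\pi)$.

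Put $V=[V_1,\dots,V_k]$ and let $L$ act blockwise. Then
$$Q_k=\alpha^{-1}I+VLV^*,\qquad V^*V=I+E .$$
By (14), $E$ is a direct sum over $m$ of $k\times k$ matrices $E(m)$ with zero diagonal. Recall that $U_m(\cos\Delta)=\sin((m+1)\Delta)/\sin\Delta$. Separation and $k\le\pi R$ therefore give
$$\|E(m)\|\le KR^2/(m+1).$$

The matrix $\Phi=L(\alpha^{-1}I+L)^{-1}$ represents multiplication by a Lipschitz function that is positive on $(0,\pi)$. Integration by parts gives $|\Phi_{m'm}|\le K/(1+|m-m'|)$. The diagonal entries are positive and converge to the mean of that function, so $\Phi_{mm}\ge1/K$.

For $m\ge2$, take the data
$$g(t)=\pi^{-1/2}\big(\alpha^{-1}+2\sqrt{1-t^2}\big)U_m(t),\qquad |t|\le1 .$$
Then $\|g\|^2\le K\log m$ and $A_k^*g=(\alpha^{-1}I+A_k^*A_k)u_{k,m}$. Let $f\in(\ell^2)^k$ have entries $E(m)_{ik}$, $i\le k$, in degree $m$, and zero entries in all other degrees. We have
$$A_k^*g=Q_ku_{k,m}-VLf,\qquad Q_kV\Phi f=VLf+VLE\Phi f .$$
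Hence
$$s:=Q_k^{-1}A_k^*g=u_{k,m}-V\Phi f+Q_k^{-1}VLE\Phi f .$$
The inequalities $Q_k\succeq\alpha^{-1}I$, $Q_k\succeq VLV^*$ and $L\preceq2I$ give $\|Q_k^{-1}VL\|\le\sqrt{2\alpha}$. Moreover,
$$\|E\Phi f\|^2\le\|E(m)\|^2\sum_{m'\ge0}\frac{KR^4}{(m'+1)^2(1+|m-m'|)^2}\le\frac{KR^8}{m^4}.$$
Up to an error of norm $KR^4/m^2$, the orthogonal projection of $s$ onto $\operatorname{span}\{u_{i,m}:i\le k\}$ is therefore
$$u_{k,m}-\Phi_{mm}\sum_{i<k}E(m)_{ik}\,u_{i,m}.$$

Suppose that $w_{kj}=0$ for some $j<k$. The equation $P_ks'=A_k^*g$ shows that $s'$ is a sum of backprojections from views other than $j$. Its projection thus lies in $\operatorname{span}\{u_{i,m}:i\ne j\}$. When $\|E(m)\|\le1/2$, it follows that
$$\|s-s'\|\ge\frac{|U_m(\cos(\varphi_j-\varphi_k))|}{Km}-\frac{KR^4}{m^2}.$$
Since $|\sin\Delta|\le|\sin((m+1)\Delta)|+|\sin((m+2)\Delta)|$, one of any two consecutive degrees has $|U_m(\cos\Delta)|\ge1/2$. Choose such an $m$ among the first two integers above $K_2R^4$, with $K_2$ sufficiently large. Then $\|s-s'\|\ge1/(Km)$, and Lemma A.1 gives
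$$\varepsilon\ge\delta_k\ge\frac1{Km\sqrt{\log m}}\ge\frac{R^{-5}}K .\qquad∎$$

**Proof of Theorem 3.5.** We compare the response to new data at two frequencies. One lies on the slice of a forgotten view, and the other is far from all earlier slices.

Let $\Gamma=\{\xi\perp\theta_k:|\xi|=N/2\}$. For $\xi\in\Gamma$, let $g_\xi$ be the $L^2$-normalized indicator of the disc of radius $\rho$ about $\xi$ in $\theta_k^\perp$. The constant $\rho\le1$ is fixed below. Assume $\varepsilon_0$-accuracy at step $k$, and set
$$t(\xi)=\langle Hg_\xi,g_\xi\rangle,\qquad t'(\xi)=\langle H'g_\xi,g_\xi\rangle .$$
Let $\tau$ and $\tau'$ be the same quantities after all terms with $j<k$ have been deleted from $Q_k$ and $P_k$. Because $c$ is radial, rotation about $\theta_k$ shows that $\tau$ and $\tau'$ do not depend on $\xi\in\Gamma$. By (9), $t\le\tau$ and $t'\le\tau'$.

*Distant slices have little effect, whatever their weights.* For $J\subset\{1,\dots,k-1\}$ put
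$$\sigma_J(\xi)^2=\sum_{j\in J}(\xi\cdot\theta_j)^{-2}.$$
We claim that if $J$ contains every remembered view and $\sigma=\sigma_J(\xi)\le1/2$, then
$$t'(\xi)\ge\tau'-K\sigma .\tag{15}$$
This is trivial for empty $J$. Otherwise take independent uniform signs $\chi_j$ and define
$$Y=\frac\pi2\sum_{j\in J}\frac{\chi_j\theta_j}{\xi\cdot\theta_j},\qquad \mu(\zeta)=\mathbb E\,e^{-i(\zeta-\xi)\cdot Y}=\prod_{j\in J}\cos\frac{\pi(\zeta-\xi)\cdot\theta_j}{2\,\xi\cdot\theta_j}.$$
The expectation here is over the signs only. The function $\mu$ vanishes on $\theta_j^\perp$ for each $j\in J$, and $|\mu|\le1$. On the support of $g_\xi$ we have $\mu\ge1-\pi^2\sigma^2/8$. Thus $g'=g_\xi/\mu$, extended by zero, satisfies $\|g'-g_\xi\|\le2\sigma^2$.

For $x\in X$, let $x'=\mathbb E\,e^{i\xi\cdot Y}x(\cdot-Y)$, whose Fourier transform is $\mu\hat x$. Each coordinate of $Y/\sigma$ is sub-Gaussian with variance proxy at most $\pi^2/4$, so $\mathbb E\,e^{|Y|/(2a\sigma)}\le K$. Lemma B.1 and Jensen's inequality give
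$$\|x'\|_C^2\le\mathbb E\,e^{|Y|/(2a)}\,\|x\|_C^2\le K^\sigma\|x\|_C^2\le(1+K\sigma)\|x\|_C^2 .$$
We also have $A_jx'=0$ for $j\in J$, and $\|A_kx'\|\le\|A_kx\|$. Therefore
$$\|x'\|_{P_k}^2\le(1+K\sigma)\big(\alpha_k^{-1}\|x\|_C^2+w_{kk}\|A_kx\|^2\big),\qquad\langle A_kx',g'\rangle=\langle A_kx,g_\xi\rangle .$$
By (9), $\tau'\le(1+K\sigma)\langle H'g',g'\rangle$. Since $\|H'\|\le2$, this proves (15). The same argument with $J=\{1,\dots,k-1\}$ gives $t(\xi)\ge\tau-K\sigma_J(\xi)$ whenever $\sigma_J(\xi)\le1/2$.

*A slice through $\xi$ has a definite effect.* We claim that there is a constant $\delta_0>0$ such that
$$t(\xi)\le\tau-\delta_0\quad\text{whenever }\xi\in\Gamma\cap\theta_j^\perp\text{ for some }j<k.\tag{16}$$
Let $\|x\|_S^2=\alpha^{-1}\|x\|_C^2+\|A_kx\|^2$ and $s=S^{-1}A_k^*g_\xi$. Testing (9) with $G_\xi$ gives $\tau\ge\rho^2/K_3$, where $K_3$ does not depend on $\rho$. The mean of $\hat s$ over the support of $g_\xi$ is
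$$\frac{\tau}{\sqrt\pi\,\rho}\ge\sqrt{\frac{\tau}{\pi K_3}}.$$
Since $\|s\|_C^2\le\alpha\tau$, the Lipschitz constant of $\hat s$ is at most $K_4\sqrt\tau$, with $K_4$ independent of $\rho$.

Fix $\rho\le1$ so that $2\rho K_4\le\frac12(\pi K_3)^{-1/2}$. Then $|\hat s|\ge\frac12\sqrt{\tau/(\pi K_3)}$ on the ball of radius $\rho$ about $\xi$. The $j$-th slice contains a disc of radius $\rho$ in this ball, so $\|A_js\|^2\ge\rho^4/K$. Completing the square in (9) gives
$$t(\xi)\le\tau-\min_x\big(\|x-s\|_S^2+\|A_jx\|^2\big)\le\tau-\|A_js\|^2/K .$$
The last step uses $\|A_js\|\le\|A_jx\|+K\|x-s\|_S$. This proves (16).

*Conclusion.* With $K$ as in (15), choose $\sigma_0\le1/2$ and $\varepsilon_0<1$ so that $2K\sigma_0+2\varepsilon_0<\delta_0$. Condition on $\theta_k$ and fix $\xi_0\in\Gamma$. For $1\le j<k$, choose $\xi_j\in\Gamma\cap\theta_j^\perp$ as a function of $\theta_j$ alone. Call $j\in\{0,\dots,k-1\}$ *good* if $\sigma_J(\xi_j)\le\sigma_0$ for $J=\{1,\dots,k-1\}\setminus\{j\}$.

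Suppose that $0$ and some $j\ge1$ are good, and that $w_{kj}=0$. By (10), (15) and (16),
$$\begin{aligned}\tau-\delta_0\ \ge\ t(\xi_j)\ &\ge\ t'(\xi_j)-\varepsilon_0\ \ge\ \tau'-K\sigma_0-\varepsilon_0\\ &\ge\ t'(\xi_0)-K\sigma_0-\varepsilon_0\ \ge\ t(\xi_0)-K\sigma_0-2\varepsilon_0\ \ge\ \tau-2K\sigma_0-2\varepsilon_0 .\end{aligned}$$
This contradicts the choice of $\sigma_0$ and $\varepsilon_0$. So if $0$ is good, every good view must be remembered.

For $i<k$ with $i\ne j$, the variable $\xi_j\cdot\theta_i$ is uniform on $[-N/2,N/2]$. Hence
$$\mathbb P(j\text{ is not good})\le\sum_{1\le i<k,\ i\ne j}\mathbb E\min\{1,(\sigma_0\,\xi_j\cdot\theta_i)^{-2}\}\le\frac{4k}{\sigma_0N}.$$
By Markov's inequality, with probability at least $1-12k/(\sigma_0N)$, the index $0$ and at least half of the earlier views are good. This event depends only on the directions, so the conclusion holds on it for all weights and damping parameters. ∎

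## References

1. MS Andersen and PC Hansen. Generalized row-action methods for tomographic imaging. *Numerical Algorithms*, 67(1):121–144, 2014.
2. J Chung, M Chung, JT Slagel, and L Tenorio. Sampled limited memory methods for massive linear inverse problems. *Inverse Problems*, 36(5):054001, 2020. arXiv:1912.07962.
3. MB Cohen, C Musco, and J Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.
4. JM Combes and L Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.
5. M Datar, A Gionis, P Indyk, and R Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.
6. M Dereziński, D Needell, E Rebrova, and J Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
7. G Goldshlager, J Hu, and L Lin. Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing. arXiv:2502.00882, 2025.
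8. J Jiang, J Chung, and E de Sturler. Hybrid projection methods with recycling for inverse problems. *SIAM Journal on Scientific Computing*, 43(5):S146–S172, 2021.
9. S Jiang, B Peng, and O Weinstein. The complexity of dynamic least-squares regression. In *IEEE Symposium on Foundations of Computer Science*, 2023. arXiv:2201.00228.
10. C Litterer and T Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22(4):1301–1327, 2012.
11. BF Logan and LA Shepp. Optimal reconstruction of a function from its projections. *Duke Mathematical Journal*, 42(4):645–659, 1975.
12. A Maalouf, I Jubran, and D Feldman. Fast and accurate least-mean-squares solvers. In *Advances in Neural Information Processing Systems*, 2019.
13. F Natterer. *The Mathematics of Computerized Tomography*. SIAM, 2001.
14. M Pasha, E de Sturler, and M Kilmer. A provably convergent MM-GKS variant for large-scale inverse problems. arXiv:2609.17229, 2026.
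15. A Schädle, M López-Fernández, and C Lubich. Fast and oblivious convolution quadrature. *SIAM Journal on Scientific Computing*, 28(2):421–438, 2006.
16. F Schäfer, M Katzfuss, and H Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing*, 43(3):A2019–A2046, 2021.
17. B Shi and JM Phillips. A deterministic streaming sketch for ridge regression. arXiv:2002.02013, 2020.
18. JT Slagel, J Chung, M Chung, D Kozak, and L Tenorio. Sampled Tikhonov regularization for large linear inverse problems. *Inverse Problems*, 35:114008, 2019.
19. KT Smith, DC Solmon, and SL Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. *Bulletin of the American Mathematical Society*, 83(6):1227–1270, 1977.
20. AV Vecchia. Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society, Series B*, 50(2):297–312, 1988.
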